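# Finite-Time Instance-Optimal Regret for Contextual Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance optimality in contextual linear bandits is usually measured against an asymptotic lower bound, which requires finitely many contexts and says nothing about a given horizon. We develop a finite-time theory for every context distribution, reward parameter $\theta$ and horizon $n$. We define a complexity $U_n(\theta)$ through an explicit design problem. We prove that it equals a local minimax regret at $\theta$, up to an additive $\widetilde O(d)$ term and a factor polylogarithmic in $n$ and the number of arms. This factor does not depend on the dimension $d$, the number of contexts, the gaps, or any norm. A single polynomial-time algorithm, which knows neither $\theta$ nor the context distribution, attains $U_n(\theta)$ in the same sense at every $\theta$. The lower bound rests on a Gaussian version of the Schramm–Steif revealment inequality. Finally, a variant of the algorithm is asymptotically optimal and has $\widetilde O(\sqrt{dn})$ worst-case regret for any finite number of contexts, which answers a question of Tirinzoni, Pirotta, Restelli and Lazaric.

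## 1 Introduction

In a contextual linear bandit, a learner repeatedly sees a context $X_t\sim\rho$, chooses one of $K$ arms, and obtains a noisy reward with mean $\phi(X_t,A_t)^\top\theta^\star$. The features $\phi\in\mathbb R^d$ are known and $\theta^\star$ is not. Optimistic algorithms such as OFUL [1] have good worst-case regret, but Lattimore and Szepesvári [2] showed that they can be arbitrarily far from optimal on a given instance. An arm known to be bad may be worth pulling for what it reveals about the others.

This observation led to algorithms that match the Graves–Lai bound $v^\star(\theta^\star)\log n$ [3] as $n\to\infty$. Hao et al. [4] treated finitely many contexts. Tirinzoni et al. [5] introduced SOLID, an incremental algorithm that also has worst-case regret $\widetilde O((\sqrt d+|\mathcal X|)\sqrt{dn})$. Later work covers information-directed sampling [6] and general model classes [7]. At a fixed horizon, however, these guarantees contain further instance-dependent terms that may dominate, and $v^\star\log n$ is not a lower bound. General finite-time lower bounds, such as the decision-estimation coefficient [8], leave a gap polynomial in $d$.

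Tirinzoni et al. ask for an extension to continuous contexts, for finite-time lower bounds, and for asymptotic optimality without a dependence on $|\mathcal X|$. These are parts of one question: how small can the regret be on a given instance at a given horizon, and can one algorithm always achieve it?

**Contributions.**

- We introduce a finite-time complexity $U_n(\theta)$ for arbitrary contexts. It is at most $6\sqrt{dn}$, and $U_n(\theta)/\log n\to v^\star(\theta)$ in the classical setting.
- We prove that $U_n(\theta)$ lower bounds the local minimax regret, even for learners that are told $\theta$ and $\rho$. The loss is a polylogarithmic factor and an additive $\widetilde O(d)$ term.
- We design FLUID, an incremental algorithm with regret $O(\log^4(Kn)(U_n(\theta)+d))$ at every $\theta$. It needs no margin, coverage or known norm bound.
- We deduce near-minimax optimality for each context distribution separately, and we remove the dependence on $|\mathcal X|$ from asymptotic optimality.

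App. A discusses related work and credits the tools we borrow.

## 2 Preliminaries

Let $\mathcal X$ be a measurable space and $\mathcal A$ a set of $K\ge2$ arms. The feature map $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$ is measurable and bounded. The bound is unknown and enters no result. Contexts are i.i.d. from $\rho$, and $Y_t=\phi(X_t,A_t)^\top\theta+\xi_t$ with independent $\xi_t\sim\mathcal N(0,1)$. The parameter $\theta\in\mathbb R^d$ is arbitrary. We define gaps and regret by
$$\Delta_\theta(x,a)=\min\Big\{1,\max_b(\phi(x,b)-\phi(x,a))^\top\theta\Big\},\qquad R_n(\pi,\theta)=\mathbb E\sum_{t=1}^n\Delta_\theta(X_t,A_t).$$
Under the usual assumption that gaps are at most one, this is the ordinary regret. The truncation lets us treat all of $\mathbb R^d$ and prevents lower bounds from exploiting huge gaps.

An *exploration policy* $\omega\in\Omega$ assigns a distribution $\omega(x,\cdot)$ over arms to each context. Its cost and design matrix are
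$$\Delta_\theta(\omega)=\mathbb E_\rho\sum_a\omega(x,a)\Delta_\theta(x,a),\qquad V_\omega=\mathbb E_\rho\sum_a\omega(x,a)\phi(x,a)\phi(x,a)^\top .$$
For $V\succeq0$, we set $\|v\|_{V^{-1}}^2=v^\top V^+v$ if $v$ is in the range of $V$, and $+\infty$ otherwise.

The problem *censored to* $\mathcal C\subseteq\mathcal X$ has its features set to zero outside $\mathcal C$. Those contexts then carry neither regret nor information. We write $R_n^{\mathcal C}$ for its regret.

Throughout, $n\ge2$, $\ell=\lceil4\log(Kn)\rceil$, and $c$ is a universal constant that may change between occurrences. When $x$ is clear we write $\phi_a$ and $\Delta_a$.

## 3 Lower Bound

Call an instance *regular* if $\mathcal X$ is finite, $\rho$ has full support, optimal arms $a^\star(x)$ are unique, and the untruncated gaps are at most one. On regular instances, strategies with subpolynomial regret at every parameter satisfy $\liminf R_n/\log n\ge v^\star(\theta)$ [2–4], where $v^\star(\theta)$ is the value of
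$$\inf_{\eta\ge0}\sum_{x,a}\eta(x,a)\Delta_\theta(x,a)\quad\text{s.t.}\quad\sqrt2\,\|\phi(x,a)-\phi(x,a^\star(x))\|_{V_\eta^{-1}}\le\Delta_\theta(x,a)\ \ \forall x,a,\tag{P}$$
and $V_\eta=\sum_{x,a}\eta(x,a)\phi(x,a)\phi(x,a)^\top$.

In finite time, a learner should leave a comparison unresolved when its gap is small or its context is rare. We therefore charge for violated constraints. Let
$$W_\theta(x,V)=\max_{a,b}\big\{\sqrt2\,\|\phi_a-\phi_b\|_{V^{-1}}-\Delta_a-\Delta_b\big\}\ge0,$$
and, for a budget of $z>0$ rounds, consider
$$\inf_{\omega\in\Omega}\ \Delta_\theta(\omega)+\mathbb E_\rho\min\{1,W_\theta(x,zV_\omega)\}.\tag{P$_z$}$$
Denote by $u_{\mathcal C}(z,\theta)$ its value in the problem censored to $\mathcal C$. Our complexity is
$$u(z,\theta)=\sup_{\rho(\mathcal C^c)\le d/z}u_{\mathcal C}(z,\theta),\qquad U_n(\theta)=\int_0^nu(z,\theta)\,dz .$$
Censoring affects at most $d$ of the $z$ rounds in expectation. It prevents $V_\omega$ from counting information from contexts that have very large features but are too rare to be seen. The function $u$ is non-increasing in $z$ and at most one.

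**Lemma 1.** (i) On every instance, $u(z,\theta)\le\sqrt{8d/z}$ and $U_n(\theta)\le6\sqrt{dn}$. (ii) On regular instances, $z\,u(z,\theta)\to v^\star(\theta)$, and hence $U_n(\theta)/\log n\to v^\star(\theta)$.

**Local minimax regret.** A strategy that hard-codes $\theta$ has no regret at $\theta$, so any lower bound must also involve nearby parameters. We measure proximity through the gaps. For $\lambda\ge1$, let
$$D(\theta,\theta')=\mathbb E_\rho\max_a\max\Big\{\frac{\Delta_\theta(x,a)}\lambda-\Delta_{\theta'}(x,a),\ \frac{\Delta_{\theta'}(x,a)}\lambda-\Delta_\theta(x,a)\Big\}\ge0 .$$
Every policy satisfies $\Delta_{\theta'}(\omega)\le\lambda(\Delta_\theta(\omega)+D)$, and symmetrically. Define
$$M_{m,\mathcal C}(\theta)=\inf_\pi\sup_{\theta'}\big\{R^{\mathcal C}_m(\pi,\theta')-mD(\theta,\theta')\big\},\qquad M_n(\theta)=\max_{m\le n}\ \sup_{\rho(\mathcal C^c)\le d/m}M_{m,\mathcal C}(\theta).$$
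Here $\pi$ is any adaptive strategy, and it may depend on $\theta,\rho,\mathcal C$ and $m$. Nature may move the parameter away from $\theta$, but pays for the distance. These values are nonnegative, since $\theta'=\theta$ is allowed.

With $\lambda=1$ we have $M_{m,\mathcal C}=0$, and with $\lambda=\infty$ it is the global minimax regret. We take $\lambda=c_0\ell^3$ for a sufficiently large universal $c_0$. Thms. 1 and 3 hold for every larger $\lambda$, so all larger polylogarithmic choices give equivalent benchmarks.

**Theorem 1.** For every instance, every $z\in[1,n]$ and every $\mathcal C$ with $\rho(\mathcal C^c)\le d/z$, there is a positive integer $m\le z$ such that
$$z\,u_{\mathcal C}(z,\theta)\le c\,\ell^7\big(M_{m,\mathcal C}(\theta)+d\big).$$
Consequently, $U_n(\theta)\le c\,\ell^8(M_n(\theta)+d)$.

The proof (App. B) perturbs $\theta$ by a Gaussian vector whose covariance solves a smoothed version of (P$_z$). The optimality conditions say that no cheap *fixed* policy learns much about this perturbation. The main difficulty is to extend this to *adaptive* strategies without losing a factor of $d$. We do so with a revealment inequality (App. E).

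## 4 Finite-Time Optimal Incremental Algorithm

FLUID (Finite-time Linear Unconstrained Incremental Design) runs in phases of doubling length. To *record* a pull means to keep its reward and add $\phi\phi^\top$ to $V$. To *play greedily* means to pull an arm with zero estimated gap and discard the reward. The potential $\Psi$ is defined in (1) below.

> **Algorithm 1: FLUID**
>
> Set $\beta=128\sqrt\ell$, $\tau=1/(16\beta^2)$, $N=4d/\tau$ and $\widehat\theta=0$.
>
> For $k=0,1,\dots$, set $p=2^k$, $\widehat\Delta=\Delta_{\widehat\theta}$ and $V=\overline V=0$, then:
>
> 1. **Cover** ($p$ rounds). Call arm $a$ *uncovered* at $x$ if $\|\phi(x,a)\|^2_{\overline V^{-1}}>\tau$. If $X_t$ has uncovered arms, pull one uniformly at random and record it. Otherwise play greedily. After every $N$ recorded pulls, set $\overline V\leftarrow V$. At the end, let $\mathcal C$ be the set of contexts with no uncovered arm.
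> 2. **Sample** ($p$ rounds). Play greedily, and store the observed contexts that lie in $\mathcal C$ in a multiset $\mathcal S$.
> 3. **Design** (rounds $t=1,\dots,p$). If $X_t\notin\mathcal C$, play greedily. Otherwise pull and record an arm minimizing
> $$\widehat\Delta(X_t,a)+t\,\Psi\big(V+\phi(X_t,a)\phi(X_t,a)^\top\big).$$
> 4. **Estimate.** Let $\widehat\theta$ be a least-squares solution on the pulls recorded in this phase.

**Covering.** The first stage replaces regularization and forced exploration. With $\widetilde O(d)$ pulls in expectation, it makes every arm of most contexts well predicted, whatever the scale of the features.

**The potential.** The design stage uses a smooth surrogate for the violation in (P$_z$). We set $\Psi=\frac1p\sum_{x\in\mathcal S}\Psi_x$, where
$$\Psi_x(V)=\min_{y\ge1/n}\Bigg\{y+\sum_{a,b}\bigg(\frac{\beta\|\phi_a-\phi_b\|_{V^{-1}}}{\widehat\Delta_a+\widehat\Delta_b+y}\bigg)^{2\ell}\Bigg\}.\tag{1}$$
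The round index $t$ acts as a Lagrange multiplier, so the algorithm accepts costlier information as time passes.

**Computation.** FLUID never solves (P$_z$). Each round needs only linear algebra and one-dimensional convex minimizations, and takes time polynomial in $n,K,d$. Evaluating $\Psi$ to accuracy $n^{-2}$ suffices.

## 5 Regret Analysis

**Theorem 2.** For every $\rho$, every $\theta\in\mathbb R^d$ and every $m\le n$,
$$R_m(\mathrm{FLUID},\theta)\le c\,\ell^4\big(U_m(\theta)+d\big).$$

Together with Thm. 1, this gives our main result.

**Theorem 3 (Finite-time instance optimality).** For every $\rho$, $\theta$ and $n$,
$$R_n(\mathrm{FLUID},\theta)\le c\,\ell^{12}\big(M_n(\theta)+d\big).$$
Conversely, $M_n(\theta)\le c\,\lambda^3\ell^{16}(U_n(\theta)+d)$, and this bound is achieved by taking $\pi=\mathrm{FLUID}$ in the definition of $M_n$.

Thus $U_n+d$ and $M_n+d$ agree up to polylogarithmic factors, and one algorithm is locally minimax around all parameters at once. Censoring can be removed from the benchmark at the price of a larger additive term.

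**Corollary 1.** Let $b=d/\sqrt{\rho_{\min}}$ if $\mathcal X$ is finite with smallest context probability $\rho_{\min}>0$. Alternatively, let $b=dn_0$ if some $\omega_0$ and $n_0\ge1$ satisfy $\|\phi(x,a)\|^2_{V_{\omega_0}^{-1}}\le n_0$ for all $x,a$. Then
$$R_n(\mathrm{FLUID},\theta)\le c\,\ell^{12}\Big(\max_{m\le n}M_{m,\mathcal X}(\theta)+b\Big)\le c\,\ell^{12}\Big(\inf_\pi\sup_{\theta'}R_n(\pi,\theta')+b\Big).$$

The last benchmark is the minimax regret for the given $\phi$ and $\rho$, which can be far below $\sqrt{dn}$. With a single context, $b=d$.

**Asymptotic and worst-case analysis.** The exact asymptotic constant can be added at little cost.

**Theorem 4.** Suppose $\mathcal X$ is finite and known. There is a variant of FLUID whose regret on every instance exceeds that of FLUID by at most $4\lceil\log^2n\rceil+2$, and which satisfies $\limsup_nR_n/\log n\le v^\star(\theta)$ on every regular instance. Its worst-case regret is at most $c\,\ell^4\sqrt{dn}$, for any $|\mathcal X|$ and $\rho$.

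As in [2, 4], the constant $v^\star$ here allows alternative parameters in all of $\mathbb R^d$.

## 6 An Example

Already for $d=K=2$, $U_n$ takes rates that neither $v^\star\log n$ nor $\sqrt{dn}$ describes. Let $\mathcal X=[0,1]$ with $\rho([0,y])=y^\alpha$ for some $\alpha>0$. Take $\phi(x,1)=0$, $\phi(x,2)=(x,1)$ and $\theta=(-1,0)$, so that arm 2 has gap $x$. For large $z$, let $\delta$ be a large constant times $z^{-1/(2+\alpha)}$.

Pulling arm 2 when $x\le\delta$ costs $O(\delta^{1+\alpha})$. Even after censoring, it gives $V_\omega\succeq\Omega(\delta^\alpha)\,\mathrm{diag}(\delta^2,1)$, and hence $W_\theta\le(\delta-x)_+$. Conversely, pulling arm 2 with total probability $q$ costs $\Omega(q^{1+1/\alpha})$ and leaves $W_\theta\ge(zq)^{-1/2}-x$. Therefore $u(z,\theta)\asymp\delta^{1+\alpha}$ and $U_n(\theta)\asymp n^{1/(2+\alpha)}$, with constants depending on $\alpha$. FLUID attains this rate up to logarithms without knowing $\alpha$.

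## 7 Conclusion

We characterized the local minimax regret of contextual linear bandits at every instance and horizon, and gave an efficient algorithm that attains it. The constants and logarithmic exponents are large, and we make no claim about practical performance. Reducing them is the first open problem. Others are to remove censoring from the benchmark in general, and to account for a known constraint on $\theta$, such as a norm ball.

# Appendix

## A Comparison to Related Work

- *Asymptotically optimal algorithms.* The benchmark in [4–7] is $v^\star\log n$. Wagenmaker and Foster [7] also lower bound the time needed to learn a solution of (P). We characterize the regret itself, including at horizons where solving (P) is not the right goal. The idea of a budget $z$ and an exploration policy decoupled from $\rho$ comes from [5].
- *Finite-time design without contexts.* The closest algorithmic precedent is [9], which uses phased designs that trade estimated gaps against confidence widths. Lee et al. [10] attain $v^\star\log n$ up to a logarithmic factor and additive terms. With a single context, one unresolved comparison already forces regret. With many contexts, regret can be spread over many comparisons, and the lower bound must perturb them together.
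- *Contextual bandits.* Foster et al. [11] give gap-dependent bounds through disagreement coefficients. Li et al. [12] study instance optimality for policy identification rather than regret.
- *Local minimax analysis.* The approach goes back to Hájek and Le Cam. The offset in $M_n$ resembles the one in [8], but it penalizes changes in gaps rather than information.

Several tools are borrowed. The induction on estimated gaps follows the pattern of [9, 13], and the design stage is a Frank–Wolfe method. Log-determinant barriers were used for exploration in [14]. The exchangeability argument for leverage scores is as in [15]. Lem. 5 uses Nazarov's surface-area argument (see [17]), Lem. 6 adapts the proof of Schramm and Steif [16] to Gaussian measurements, and Lem. 7 uses semigroup estimates in the manner of [18]. App. D is a capped version of the explore, verify and recover scheme of [2].

## B Lower Bound

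Fix $\mathcal C$ and work in the censored problem. We restrict all matrices to the range of $V_\omega$ for the uniform policy. This space has dimension at most $d$ and contains the features of almost every context. If it is $\{0\}$, then $u_{\mathcal C}=0$ and there is nothing to prove.

The set of pairs $(\Delta_\theta(\omega),V_\omega)$ is convex and compact, because $\Omega$ is weak-$*$ compact and $\phi$ is bounded. The log-determinant objectives below therefore have minimizers with $V_\omega$ invertible.

### B.1 Proof of Lem. 1

(i) Let $\omega$ minimize $\Delta_\theta(\omega)-\gamma^{-1}\log\det V_\omega$, and put $f(x)=\max_a\{\gamma^{-1}\|\phi_a\|^2_{V_\omega^{-1}}-\Delta_a\}$. Differentiating toward the policy that attains this maximum gives $\Delta_\theta(\omega)+\mathbb E_\rho f\le d/\gamma$. Since $\sqrt{2/z}\,y\le y^2/\gamma+\gamma/(2z)$, we have $W_\theta(x,zV_\omega)\le2f(x)+\gamma/z$. Thus $u_{\mathcal C}\le2d/\gamma+\gamma/z$. Take $\gamma=\sqrt{2dz}$ and integrate.

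(ii) For $z>d/\rho_{\min}$, only $\mathcal C=\mathcal X$ is allowed. Let $\eta$ be feasible for (P). For large $z$, some $\omega$ has $z\rho(x)\omega(x,a)\ge\eta(x,a)$, with equality on suboptimal arms. Then $W_\theta=0$ by the triangle inequality, so $\limsup z\,u(z,\theta)\le v^\star$.

Conversely, a policy with objective $O(1/z)$ has $W_\theta(x,zV_\omega)=O(1/z)$ for every $x$. The allocation $(1+O(1/z))\,z\rho(x)\omega(x,a)$ is then feasible for (P), so $\liminf z\,u(z,\theta)\ge v^\star$. ∎

### B.2 Proof of Thm. 1

**Step 1: choice of the perturbation.** Let $Z$ be a standard Gaussian vector. For a covariance $\Sigma$ and a context $x$ with $\theta$-optimal arm $a^\star$, put
$$u_a=\Sigma^{1/2}(\phi_a-\phi_{a^\star}),\qquad g_a=\Delta_\theta(x,a),\qquad F_s=\max_a\{s\langle u_a,Z\rangle-g_a\}.$$
Let $A$ attain $F_1$, and define
$$r_x=\mathbb EF_1,\qquad H_x=\mathbb E[Zu_A^\top],\qquad T_x=\operatorname{tr}H_x=r_x+\mathbb Eg_A .$$
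Then $r_x\le T_x\le r_x+1$, and $H_x\succeq0$ by (13) below.

Let $\gamma=192\ell$ and $\Sigma_\omega=(zV_\omega)^{-1}$. Choose $\omega$ to minimize
$$\Delta_\theta(\omega)+2\,\mathbb E_\rho\log\big(1+r_x(\Sigma_\omega)\big)+\frac\gamma z\log\det\Sigma_\omega ,$$
and fix $\Sigma=\Sigma_\omega$ from now on.

For another policy $\omega'$, let $\Gamma=\Sigma^{1/2}V_{\omega'}\Sigma^{1/2}$. Moving to $(1-t)\omega+t\omega'$ amounts to replacing $Z$ by $(I+t(z\Gamma-I))^{-1/2}Z$. Hence the derivative of $r_x$ at $t=0$ is $\frac12(T_x-z\operatorname{tr}(\Gamma H_x))$. With $\overline H=\mathbb E_\rho[H_x/(1+r_x)]$, optimality gives
$$\Delta_\theta(\omega)+z\operatorname{tr}(\Gamma\overline H)+\gamma\operatorname{tr}\Gamma\le\Delta_\theta(\omega')+\operatorname{tr}\overline H+\gamma d/z\qquad\text{for all }\omega'.\tag{2}$$

**Step 2: relation to (P$_z$).** Call $x\in\mathcal C$ *good* if $\max_a\phi_a^\top\Sigma\phi_a\le1/(64\ell)$, and *bad* otherwise. Let $q$ be the probability of the bad contexts, and let $\overline T=\mathbb E_\rho[T_x\mathbf 1\{x\text{ good}\}]$. Then $\operatorname{tr}\overline H\le\overline T+q$.

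Apply (2) to the policy that maximizes $\phi_a^\top\Sigma\phi_a$ on bad contexts and is optimal elsewhere. It has $\Delta_\theta(\omega')\le q$ and $\gamma\operatorname{tr}\Gamma\ge3q$, so
$$\Delta_\theta(\omega)+q\le\overline T+\gamma d/z.$$
If $\sqrt2\|u_a\|\ge g_a$, then $r_x\ge\|u_a\|\,\mathbb E(Z_1-\sqrt2)_+\ge0.03\|u_a\|$. Hence $W_\theta(x,zV_\omega)\le2\max_a\{\sqrt2\|u_a\|-g_a\}\le100\,r_x$, and
$$u_{\mathcal C}(z,\theta)\le101\,\overline T+\gamma d/z.\tag{3}$$

Let $c_1\ge192$ be a constant fixed in Step 4. If $\overline T<c_1\ell^2d/z$ or $z<c_1\ell^5$, the claim follows from (3) or from $u_{\mathcal C}\le1$. Assume otherwise, and put $\epsilon_0=Ke^{-\ell/2}\le1/z$. Then
$$\gamma d/z\le\overline T,\qquad q\le2\overline T,\qquad\ell^2\epsilon_0\le\overline T/c_1 .\tag{4}$$

**Step 3: the perturbation is local.** Let $\theta'=\theta+\Sigma^{1/2}Z$. Fix a good context, so that $\|u_a\|\le1/(4\sqrt\ell)$. Write $\Delta'_a=\Delta_{\theta'}(x,a)$ and $G_a=F_1-\langle u_a,Z\rangle+g_a$.

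The event $\mathcal E=\{|\langle u_a,Z\rangle|\le\sqrt\ell\|u_a\|\ \forall a\}$ has probability at least $1-\epsilon_0$. On $\mathcal E$ all perturbations are at most $1/4$, so $G_a\le3/2$ and no arm with $g_a=1$ is optimal. Arms with $g_a<1$ have $\Delta_a'=\min\{1,G_a\}$. Arms with $g_a=1$ have $\Delta'_a,G_a\ge3/4$. Thus $G_a/2\le\Delta'_a\le2G_a$ on $\mathcal E$.

Also, $G_a\le\frac32+2\sum_b(|\langle u_b,Z\rangle|-\frac14)_+$ always holds. It follows that any random arm $B$ satisfies
$$\mathbb EG_B\le2\,\mathbb E\Delta'_B+2\epsilon_0.\tag{5}$$

Take $s=1+1/(2\ell)$. We have $F_s\ge s(F_1-G_a)+(s-1)g_a$. Moreover $\|u_a\|\le3(r_x+g_a)$, because $r_x\ge\|u_a\|/\sqrt{2\pi}-g_a$. On $\mathcal E$ these two facts give, respectively,
$$g_a-8\ell\Delta'_a\le2\ell(F_s-F_1),\qquad\Delta'_a-8\ell g_a\le2F_1+6\sqrt\ell\,r_x .$$
Let $\zeta(x)$ be the maximum over $a$ of the two left-hand sides. Lem. 5 yields $\mathbb E\zeta(x)\le12\ell(r_x+\epsilon_0)$. On all other contexts, define $\zeta$ in the same way with the uncensored gaps, so that $0\le\zeta\le1$. For $\lambda\ge8\ell$, (4) gives
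$$\lambda\,\mathbb ED(\theta,\theta')\le\mathbb E_\rho\mathbb E\,\zeta(x)\le12\ell(\overline T+\epsilon_0)+q+d/z\le27\ell\,\overline T.\tag{6}$$

**Step 4: adaptive strategies.** Let $m=\lfloor z/(c_1\ell^5)\rfloor\ge1$. Run any strategy $\pi$ for $m$ rounds on the random $\theta'$, and set $e=\mathbb ER^{\mathcal C}_m(\pi,\theta')/m$.

Draw a round uniformly at random, and let $B(x)$ be the arm $\pi$ would pull in that round if shown $x$. Define $\omega'(x,a)=\mathbb P(B(x)=a)$. Each context is independent of $\theta'$ and of the past, so $e=\mathbb E_\rho\mathbb E\,\Delta_{\theta'}(x,B(x))$. By the definition of $\zeta$ and (6),
$$\Delta_\theta(\omega')\le8\ell e+27\ell\,\overline T.$$

Condition on the whole history, the internal randomness of $\pi$ and the chosen round. Then $Z$ is Gaussian with covariance $\Lambda=(I+\sum_tw_tw_t^\top)^{-1}$, where $w_t=\Sigma^{1/2}\phi(X_t,A_t)$. Hence $Q=I-\mathbb E\Lambda\preceq m\Gamma$. Good contexts have $r_x\le\sqrt{2\log K}/(4\sqrt\ell)\le1$, so (2) and (4) give
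$$\mathbb E_\rho[\operatorname{tr}(QH_x)\mathbf 1\{x\text{ good}\}]\le2m\operatorname{tr}(\Gamma\overline H)\le\frac{2m}z\big(\Delta_\theta(\omega')+4\overline T\big)\le\frac{c\,(e+\overline T)}{c_1\ell^4}.$$

Apply Lem. 8 at each good context, use (5) and (4), and average over $x$:
$$\overline T\le c\,\ell^2e+\frac c{c_1}(e+\overline T).$$
Here $c$ does not depend on $c_1$. Taking $c_1$ large gives $\overline T\le c\,\ell^2e$. By (6), $\mathbb ED(\theta,\theta')\le e/2$ once $c_0$ is large. Using (3),
$$\sup_{\theta'}\{R_m^{\mathcal C}(\pi,\theta')-mD(\theta,\theta')\}\ge\frac{me}2\ge\frac{z\,u_{\mathcal C}(z,\theta)}{c\,\ell^7}.$$
This proves the first claim. The second follows from $d/z\le d/m$ and $U_n\le1+\log n\cdot\sup_{1\le z\le n}z\,u(z,\theta)$. ∎

## C Regret Proof

Fix $\theta$ and $m\le n$, and write $U=U_m(\theta)$. At most $\ell$ phases start by round $m$, and each has $p\le m$. We let the last one run to completion. The error of the estimate used in a phase is
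$$e(x)=\max_a\big\{|\widehat\Delta_a-\Delta_a|-\Delta_a/2\big\}\in[0,1],\qquad\varepsilon=\mathbb E_\rho\, e(x),$$
so that
$$\Delta_a/2-e(x)\le\widehat\Delta_a\le3\Delta_a/2+e(x).\tag{7}$$
We bound the cost of covering, then the cost of the design stage, and then show that the error contracts from one phase to the next.

### C.1 Covering

**Lemma 2.** The expected number of recorded pulls in the cover stage and $p\,\mathbb E\rho(\mathcal C^c)$ are both at most $c\,d\ell^3$.

*Proof.* Imagine the stage continuing indefinitely. After $j$ updates of $\overline V$, let $n_j(x)$ be the number of uncovered arms at $x$. Set $q_j=\rho(n_j>0)$ and $L_j=\mathbb E_\rho\sum_{i=1}^{n_j(x)}1/i$. Then $q_j\le L_j\le\ell q_j/2$. If $q_j=0$, these quantities stay zero.

Given the past, the next $N$ recorded vectors are i.i.d. Draw one more, $\psi$, from the same law, and add all $N+1$ outer products to $\overline V$. The leverages of these $N+1$ vectors in the resulting matrix sum to at most $d$. If $\psi$ is uncovered after the actual update, its leverage is at least $\tau/(1+\tau)\ge\tau/2$. By exchangeability, this has probability at most $2d/(\tau N)=1/2$.

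Therefore, conditionally on the past,
$$\mathbb E[L_j-L_{j+1}]\ge\mathbb E\,\mathbb E_\rho\Big[\frac{n_j-n_{j+1}}{n_j}\mathbf 1\{n_j>0\}\Big]\ge\frac{q_j}2\ge\frac{L_j}\ell .$$
It follows that $\mathbb Eq_{\ell^2}\le Ke^{-\ell}\le1/n$. The expected number of recorded pulls is thus at most $N\ell^2+1$. In every round of the stage, the conditional probability of recording is at least $\rho(\mathcal C^c)$, which gives the second claim. ∎

### C.2 The design stage

Let $V_t$ be the matrix after $t$ design rounds. We work on the range of $V_0$, which contains all features of contexts in $\mathcal C$. For $x\in\mathcal C$ and $V\succeq V_0$, we have $2\beta\|\phi_a-\phi_b\|_{V^{-1}}\le1$. Moreover,
$$\max_{a,b}\{\beta\|\phi_a-\phi_b\|_{V^{-1}}-\widehat\Delta_a-\widehat\Delta_b\}\le\Psi_x(V)\le\frac2n+\max_{a,b}\{2\beta\|\phi_a-\phi_b\|_{V^{-1}}-\widehat\Delta_a-\widehat\Delta_b\}.\tag{8}$$
The left inequality is trivial if $\Psi_x\ge1$. Otherwise all ratios in (1) are at most one at the minimizer, and $y\le\Psi_x$. For the right inequality, take $y$ equal to $1/n$ plus the maximum. All ratios are then at most $1/2$, and $K^24^{-\ell}\le1/n$.

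**Lemma 3.** In the design stage,
$$\mathbb E\Big[\sum_{t=1}^p\widehat\Delta(X_t,A_t)+p\,\Psi(V_p)\Big]\le3p\,\mathbb E\varepsilon+c\,\ell^3(U+d).$$

*Proof.* For $v\ne0$, the function $V\mapsto\|v\|_{V^{-1}}^{-2}=\min\{w^\top Vw:w^\top v=1\}$ is concave. Each nonzero summand of (1) is therefore log-convex, hence convex, in $(V,y)$.

At $V=V_{t-1}$, let $s_{x,a,b}$ be these summands at the minimizing values of $y$. With $v=\phi_a-\phi_b$, define
$$G=\frac\ell p\sum_{x\in\mathcal S}\sum_{a,b:\,v\ne0}s_{x,a,b}\frac{V^{-1}vv^\top V^{-1}}{\|v\|^2_{V^{-1}}}.$$
Joint convexity and optimality in $y$ give $\Psi(V)-\Psi(V+V')\le\operatorname{tr}(GV')$ for all $V'\succeq0$.

Recording a covered feature $\phi$ multiplies a summand by $(1-\delta)^\ell$, where
$$\delta=\frac{(\phi^\top V^{-1}v)^2}{\|v\|_{V^{-1}}^2(1+\|\phi\|^2_{V^{-1}})}\le\tau\le\frac1\ell .$$
Since $(1-\delta)^\ell\le1-\ell\delta/2$, we obtain $\Psi(V)-\Psi(V+\phi\phi^\top)\ge\phi^\top G\phi/4$.

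Compare the algorithm's choice with any policy $\omega$ in the problem censored to $\mathcal C$. The last two inequalities, with $V'=tV_\omega/4$, and the monotonicity of $\Psi$ give
$$\mathbb E\big[\widehat\Delta(X_t,A_t)+t\Psi(V_t)\mid\text{past}\big]\le(t-1)\Psi(V_{t-1})+\widehat\Delta(\omega)+\Psi(V_0+tV_\omega/4).\tag{9}$$

Let $z_t=t/(32\beta^2)$. By (7) and (8), $\widehat\Delta(\omega)\le\frac32\Delta_\theta(\omega)+\varepsilon$ and
$$\Psi_x(V_0+tV_\omega/4)\le2/n+\min\{1,W_\theta(x,z_tV_\omega)\}+2e(x).$$
Condition on everything up to the end of the cover stage, average over $\mathcal S$, and then optimize $\omega$. The last two terms of (9) contribute at most $2u_{\mathcal C}(z_t,\theta)+3\varepsilon+2/n$.

If $\rho(\mathcal C^c)\le d/z_t$, then $u_{\mathcal C}(z_t,\theta)\le u(z_t,\theta)$. Otherwise let $z'=d/\rho(\mathcal C^c)<z_t$. Monotonicity gives $u_{\mathcal C}(z_t,\theta)\le u(z',\theta)\le U/z'$. Hence
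$$\sum_{t=1}^pu_{\mathcal C}(z_t,\theta)\le32\beta^2U+U\,p\,\rho(\mathcal C^c)/d .$$
Sum (9) over $t$ and apply Lem. 2. ∎

### C.3 Contraction of the error

**Lemma 4.** The error $\varepsilon'$ of the next estimate satisfies $p\,\mathbb E\varepsilon'\le\frac14p\,\mathbb E\varepsilon+c\,\ell^3(U+d)$.

*Proof.* No action in a phase depends on that phase's rewards. Given the contexts and actions, the new estimate $\widehat\theta'$ therefore has $v^\top(\widehat\theta'-\theta)\sim\mathcal N(0,\|v\|^2_{V_p^{-1}})$ for $v$ in the range of $V_p$.

Put $g(x)=e(x)+\Psi_x(V_p)$. By a union bound, (8) and (7), with probability at least $1-1/n$ we have, for all $x\in\mathcal S$ and all $a,b$,
$$|(\phi_a-\phi_b)^\top(\widehat\theta'-\theta)|\le\sqrt\ell\,\|\phi_a-\phi_b\|_{V_p^{-1}}\le\frac{\Delta_a+\Delta_b+g(x)}{64}.\tag{10}$$
Let $a^\star$ and $\widehat a$ be optimal for $\theta$ and $\widehat\theta'$. Applying (10) to this pair gives $\Delta_{\widehat a}\le g(x)$. Applying it to $(a,a^\star)$ and $(a,\widehat a)$ then gives $|\Delta_{\widehat\theta'}(x,a)-\Delta_a|\le(\Delta_a+2g(x))/64$. Thus the new error satisfies $e'(x)\le g(x)/32$ on $\mathcal S$.

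To pass from the sample to $\rho$, we use the relative Vapnik–Chervonenkis inequality [19, Thm. 5.1]. For a class of sets with growth function $\Pi$ and $p$ i.i.d. points with empirical measure $\widehat\rho$, it implies that with probability at least $1-\delta$, every set $E$ in the class satisfies
$$\rho(E)\le2\widehat\rho(E)+4\log(4\Pi(2p)/\delta)/p.$$
We apply it to the sets $\{x:e'(x)>y\}$, indexed by $(\widehat\theta',y)\in\mathbb R^{d+1}$. Membership of a given $x$ is determined by the signs of at most $5K^2$ affine functions of the index. Hence $\Pi(2p)\le(20pK^2+1)^{d+1}$.

Take $\delta=1/n$, integrate over $y\in[0,1]$, and use $e'\le1$ outside $\mathcal C$:
$$p\,\mathbb E\varepsilon'\le\frac1{16}\big(p\,\mathbb E\varepsilon+p\,\mathbb E\Psi(V_p)\big)+2p\,\mathbb E\rho(\mathcal C^c)+c\,d\ell .$$
Lems. 2 and 3 complete the proof. ∎

### C.4 Proof of Thm. 2

Let $a_k=2^k\mathbb E\varepsilon_k$, where $\varepsilon_k$ is the error in phase $k$. We have $a_0\le1$, and Lem. 4 gives $a_{k+1}\le a_k/2+c\,\ell^3(U+d)$. Hence $a_k\le c\,\ell^3(U+d)$ in every phase considered.

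Recorded cover pulls cost at most one each. In every other round, the gap is at most $2\widehat\Delta+2e$ by (7), and $\widehat\Delta=0$ in greedy rounds. By Lems. 2 and 3, each phase has regret at most $c\,\ell^3(U+d)$. There are at most $\ell$ phases. ∎

### C.5 Proof of Thm. 3 and Cor. 1

*Proof of Thm. 3.* The first claim combines Thms. 1 and 2.

For the converse, fix $\theta'$, $m\le n$ and $\mathcal C$ with $\rho(\mathcal C^c)\le d/m$. Write $D=D(\theta,\theta')$, with integrand $D(x)$. Let $\alpha\le1/\lambda$ and $z\le m$, and let $\mathcal C'\subseteq\mathcal C$ omit further mass at most $d/z$. The total omitted mass is at most $2d/z\le d/(\alpha^3z)$.

Work in the problem censored to $\mathcal C'$. Given $\omega$, let $\omega'$ follow $\omega$ with probability $\alpha$ and be optimal for $\theta'$ otherwise. Then $zV_{\omega'}\succeq\alpha^{-2}(\alpha^3z)V_\omega$, so the definition of $D$ gives
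$$\Delta_{\theta'}(\omega')\le\Delta_\theta(\omega)+\alpha\lambda D,\qquad W_{\theta'}(x,zV_{\omega'})\le W_\theta(x,\alpha^3zV_\omega)+2\alpha\lambda D(x).$$
Thus $u_{\mathcal C'}(z,\theta')\le u(\alpha^3z,\theta)+3\alpha\lambda D$. Apply Thm. 2, with constant $c_2\ge1$, to the problem censored to $\mathcal C$:
$$R^{\mathcal C}_m(\mathrm{FLUID},\theta')\le c_2\ell^4\big(\alpha^{-3}U_n(\theta)+3\alpha\lambda mD+d\big).$$
Choose $\alpha=1/(3c_2\ell^4\lambda)$. ∎

*Proof of Cor. 1.* In the finite case, the range $z\le d/\rho_{\min}$ contributes at most $6b$ to $U_n$ by Lem. 1. Beyond it, $u=u_{\mathcal X}$.

In the second case, the range $z\le2b$ contributes at most $2b$. For larger $z$, let $\alpha=b/z\le1/2$. Since $\phi\phi^\top\preceq n_0V_{\omega_0}$, censoring removes at most $\alpha V_{\omega_0}$ from any design matrix. The censored design matrix of $(1-\alpha)\omega+\alpha\omega_0$ therefore dominates the uncensored $V_\omega/2$. Hence $u(z,\theta)\le u_{\mathcal X}(z/2,\theta)+b/z$.

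In both cases, integrate Thm. 1 with $\mathcal C=\mathcal X$ and apply Thm. 2. The last inequality holds because $D\ge0$ and $R_m\le R_n$. ∎

## D Asymptotic Analysis (Proof of Thm. 4)

Let $h=\log n$ and $\epsilon=h^{-1/8}$. We put at most four *blocks* before FLUID.

A block has an integer quota $\eta(x,a)$. It pulls an arm with unmet quota when one is available, and otherwise follows the current candidate policy $\widehat a(\cdot)$, which is initially arbitrary. It ends when the quota is met, and fails if this takes more than $\lceil h^2\rceil$ rounds. Its least-squares estimate $\widehat\theta$ uses only its quota pulls. A successful testing block *accepts* the candidate if
$$v^\top\widehat\theta>\sqrt{2h}\,\|v\|_{V_\eta^{-1}}\quad\text{for all }v=\phi(x,\widehat a(x))-\phi(x,a),\ a\neq\widehat a(x).$$

1. Block 1 has quota $\lceil\sqrt h\rceil$ for each pair. Its estimate $\widetilde\theta$ defines the greedy candidate.
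2. Block 2 tests the candidate with quota $\lceil(1+\epsilon)^4h\,\widetilde\eta\rceil$. Here $\widetilde\eta$ solves (P) for $\widetilde\theta$ under the extra constraint $\widetilde\eta\le\sqrt h$. The block is skipped if block 1 failed or there is no such solution.
3. If there is no acceptance, blocks 3 and 4 each have quota $\lceil h^{3/2}\rceil$ for each pair. Block 3 proposes a new candidate and block 4 tests it.

An accepted candidate is played until the end. Otherwise FLUID is started.

*Finite-time bound.* Each test uses fresh noise, so it accepts a suboptimal candidate with probability at most $e^{-h}=1/n$. The additional regret is therefore at most $4\lceil h^2\rceil+2$. The worst-case bound follows from Thm. 2, Lem. 1 and $R_n\le n$.

*Asymptotics.* Fix a regular instance, on which the implied constants may depend. All quotas are $O(h^{3/2})$, so blocks fail with probability $e^{-\Omega(h^2)}$. Block 1 has expected length $O(\sqrt h)$. Except with probability $e^{-\Omega(h^{1/4})}$, it finds the optimal arms and estimates every gap within a factor $1\pm\epsilon$.

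Work on that event. If $\eta$ is feasible for $\theta$, then $(1-\epsilon)^{-2}\eta$ is feasible for $\widetilde\theta$ and is eventually below $\sqrt h$. Block 2 thus costs at most $(v^\star+o(1))h$. Its thresholds satisfy $\sqrt{2h}\|v\|_{V_\eta^{-1}}\le\Delta_a/(1+\epsilon)$, so it rejects with probability $O(e^{-\epsilon^2h})$.

All other outcomes contribute $O(h^2)e^{-\Omega(h^{1/4})}=o(1)$ to the regret of the blocks. FLUID is started with probability $e^{-\Omega(h^{3/2})}=o(1/n)$. Hence $R_n\le(v^\star+o(1))\log n$. ∎

## E Auxiliary Results

This appendix concerns one Gaussian maximum. Let $Z$ be standard Gaussian, $\|u_a\|\le1$ and $g_a\ge0$, with $(u_a,g_a)=(0,0)$ for some $a$. As in App. B, let $F_s=\max_a\{s\langle u_a,Z\rangle-g_a\}$, and let $A$ be the smallest index attaining $F_1$. Define
$$G_a=F_1-\langle u_a,Z\rangle+g_a,\quad r(s)=\mathbb EF_s,\quad r=r(1),\quad H=\mathbb E[Zu_A^\top],\quad T=\operatorname{tr}H\ge r,$$
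and $\epsilon_0=Ke^{-\ell/2}$.

If $N_1,\dots,N_K$ are centered Gaussians with standard deviations $\sigma_a\le2$, then any random index $B$ satisfies
$$\mathbb EN_B\le\sqrt\ell\,\mathbb E\sigma_B+\sum_a\mathbb E(N_a-\sqrt\ell\sigma_a)_+\le\sqrt\ell\,\mathbb E\sigma_B+\epsilon_0.\tag{11}$$

### E.1 Inflating the covariance

**Lemma 5.** For $0\le t\le1/(2\ell)$, we have $r(1+t)-r\le4\ell t(r+\epsilon_0)$.

*Proof.* Fix $s\in[1,2]$, let $v_a=su_a$, and let $A_s$ attain $F_s$. For $y>0$, each facet of the polyhedron $\{F_s\le y\}$ lies in a hyperplane at distance $h_a=(g_a+y)/\|v_a\|$ from the origin. Its Gaussian surface measure $S$ is at most $\varphi(h_a)$, where $\varphi$ is the standard normal density.

The outward normal cylinder over the facet has Gaussian measure $S\int_0^\infty e^{-h_aw-w^2/2}dw\ge S/(1+h_a)$. Up to null sets, these cylinders are disjoint subsets of $\{F_s>y\}$. The total surface measure is therefore at most
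$$2\sqrt\ell\,\mathbb P(F_s>y)+\sum_a\varphi(h_a)\mathbf 1\{h_a>\sqrt\ell\}.$$
Integrating over $y$, the coarea formula gives $\mathbb E\|v_{A_s}\|\le2\sqrt\ell\,r(s)+\epsilon_0$. By (11),
$$r'(s)\le s\,r'(s)=\mathbb E\langle v_{A_s},Z\rangle\le2\ell(r(s)+\epsilon_0).$$
Conclude with Grönwall's inequality and $e^w-1\le2w$ on $[0,1]$. ∎

### E.2 Revealment

Let $\mathcal F$ be a $\sigma$-algebra such that $Z$ given $\mathcal F$ is Gaussian with a random covariance $\Lambda\preceq I$. Set $Q=I-\mathbb E\Lambda$ and $\|v\|_Q^2=v^\top Qv$. The point of the next lemmas is that $Q$ is deterministic, although the measurements may be adaptive.

**Lemma 6.** If $f$ belongs to the $k$-th Hermite chaos, $k\ge1$, then $\mathbb E\big[\mathbb E[f(Z)|\mathcal F]^2\big]\le\mathbb E\|\nabla f(Z)\|_Q^2$.

*Proof.* Let $\mathsf T$ be the symmetric tensor of the degree-$k$ terms of $f$, so that $\mathbb Ef^2=k!\|\mathsf T\|^2$. Given $\mathcal F$, write $Z=\mu+\Lambda^{1/2}Z'$ with $Z'$ standard. As a polynomial in $Z'$, $f$ has leading tensor $(\Lambda^{1/2})^{\otimes k}\mathsf T$. Hence $\operatorname{Var}(f|\mathcal F)\ge k!\langle\mathsf T,\Lambda^{\otimes k}\mathsf T\rangle$.

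Using $1-\prod_i\lambda_i\le\sum_i(1-\lambda_i)$ on $[0,1]^k$ and the symmetry of $\mathsf T$,
$$\mathbb E\big[\mathbb E[f|\mathcal F]^2\big]\le k!\,\mathbb E\langle\mathsf T,(I-\Lambda^{\otimes k})\mathsf T\rangle\le k\cdot k!\,\langle\mathsf T,(Q\otimes I^{\otimes(k-1)})\mathsf T\rangle=\mathbb E\|\nabla f\|_Q^2 .\qquad∎$$

**Lemma 7.** Let $f$ be the indicator of a finite union of polyhedra. Let $P$ be the Gaussian surface measure of its boundary, and let $P_Q$ be the integral of $\|\nu\|_Q$ against this measure, where $\nu$ is the unit normal. For every integer $J\ge1$,
$$\operatorname{Var}(\mathbb E[f(Z)|\mathcal F])\le11J^{3/2}P_Q+8J^{-1/2}P.$$

*Proof.* Let $f=\sum_kf_k$ be the Hermite expansion, and let $O_tf=\sum_ke^{-kt}f_k$ be the Ornstein–Uhlenbeck semigroup. Differentiating its kernel gives $\|\nabla O_tf\|\le(2t)^{-1/2}$ pointwise. The identity $\nabla O_tf=e^{-t}O_t\nabla f$, with $\nabla f$ the boundary measure, gives $\mathbb E\|\nabla O_tf\|_Q\le P_Q$. Thus
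$$\mathbb E\|\nabla O_tf\|_Q^2\le P_Q/\sqrt{2t},\tag{12}$$
and the same holds with $I$ and $P$ in place of $Q$ and $P_Q$.

For the low degrees, apply Cauchy–Schwarz, Lem. 6, orthogonality of the $\nabla f_k$, and (12) at $t=1/J$:
$$\mathbb E\Big[\Big(\sum_{k=1}^J\mathbb E[f_k|\mathcal F]\Big)^2\Big]\le J\sum_{k=1}^J\mathbb E\|\nabla f_k\|_Q^2\le\exp(2)\,J\sqrt{J/2}\,P_Q .$$
For the high degrees,
$$(1-\exp(-2))\sum_{k>J}\mathbb Ef_k^2\le\mathbb Ef^2-\mathbb E(O_{1/J}f)^2=2\int_0^{1/J}\mathbb E\|\nabla O_tf\|^2dt\le2\sqrt{2/J}\,P.$$
Combine the two parts using $(x+y)^2\le2x^2+2y^2$. ∎

### E.3 Regret of an adaptively chosen arm

Let $S_{ab}$ be the Gaussian surface measure of the facet shared by the full-dimensional cells $\{A=a\}$ and $\{A=b\}$. On such a facet, let $\nu_{ab}=(u_a-u_b)/\|u_a-u_b\|$. The divergence theorem gives $\mathbb E[Z\mathbf 1\{A=a\}]=\sum_bS_{ab}\nu_{ab}$. Hence, for vectors $u_a$ of any norm,
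$$H=\sum_{a<b}S_{ab}\|u_a-u_b\|\,\nu_{ab}\nu_{ab}^\top\succeq0.\tag{13}$$

**Lemma 8.** Every $\mathcal F$-measurable arm $B$ satisfies
$$T\le c\big(\ell^2\,\mathbb EG_B+\ell^4\operatorname{tr}(QH)+\epsilon_0\big).$$

*Proof.* We first show that an arm with small regret has features close to those of $A$. Let $Z'$ be an independent standard Gaussian and $\delta\le\ell^{-1/2}$. Evaluating the maximum at $Z+\delta Z'$ and keeping only the arms $A$ and $B$ gives
$$r(\sqrt{1+\delta^2})\ge r-\mathbb EG_B+\delta\,\mathbb E\|u_A-u_B\|/\sqrt{2\pi}.$$
By Lem. 5,
$$\mathbb E\|u_A-u_B\|\le3\,\mathbb EG_B/\delta+6\ell\delta(T+\epsilon_0).\tag{14}$$

We next show that locating $A$ requires revealment. Since $\|v\|=\sqrt{\pi/2}\,\mathbb E|\langle v,Z'\rangle|$, cutting by random hyperplanes gives weights $w_E\ge0$ on subsets $E\subset\mathcal A$ with
$$\sum_Ew_E|\mathbf 1_E(a)-\mathbf 1_E(b)|=\|u_a-u_b\|.$$
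For $f=\mathbf 1_E(A)$, we have $\operatorname{Var}f\le\mathbb E(f-\mathbf 1_E(B))^2+\operatorname{Var}(\mathbb E[f|\mathcal F])$. Apply Lem. 7 and sum with weights $w_E$. By (13), the perimeters $P$ sum to $T$. By (13) and Cauchy–Schwarz, the quantities $P_Q$ sum to at most $\sqrt{T\operatorname{tr}(QH)}$. With $A'$ an independent copy of $A$, we obtain
$$\tfrac12\mathbb E\|u_A-u_{A'}\|\le\mathbb E\|u_A-u_B\|+11J^{3/2}\sqrt{T\operatorname{tr}(QH)}+8J^{-1/2}T.\tag{15}$$

Finally, applying (11) conditionally on $A'$ gives
$$T=\mathbb E\langle u_A-u_{A'},Z\rangle\le\sqrt\ell\,\mathbb E\|u_A-u_{A'}\|+\epsilon_0 .$$
Insert (15) and (14) with $\delta=1/(48\ell^{3/2})$ and $J=64^2\ell$:
$$T\le\tfrac12T+c\,\ell^2\,\mathbb EG_B+c\,\ell^2\sqrt{T\operatorname{tr}(QH)}+2\epsilon_0 .$$
The square-root term is at most $T/4+c\,\ell^4\operatorname{tr}(QH)$, and the lemma follows. ∎
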